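# Extensive-Form Perfect Equilibrium Computation via a Single Bimatrix Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farina and Gatti showed that finding an Extensive-Form Perfect Equilibrium (EFPE) of a two-player game is PPAD-complete, and that it takes polynomial time in the zero-sum case. We give a short proof of both results, for explicit game trees with perfect recall and rational data. They follow from one reduction to an ordinary bimatrix game, which is zero-sum whenever the original game is. In this game each player submits a plan and audits one of the opponent's trembling constraints. A comparison with uniform play shows that, for small trembles, no constraint is violated in equilibrium. The argument needs no complementarity formulation, no dual program and no analysis of Lemke's algorithm. The limit is then extracted by the known stable-basis argument, which we prove in full. The output is an exact behavioral strategy at every information set.

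## Introduction

Bimatrix games are the reference point for the complexity of equilibrium computation. Finding a Nash Equilibrium (NE) of such a game is PPAD-complete (Papadimitriou 1994; Chen, Deng, and Teng 2009), and the zero-sum case is a linear program. The most direct way to show that another problem is no harder is to write it as a bimatrix game.

In an extensive-form game, an NE may prescribe unreasonable play at information sets that it never reaches. The Extensive-Form Perfect Equilibrium (EFPE) of Selten (1975) addresses this by forcing every action to have a small positive probability and letting these trembles vanish. Farina and Gatti (2017) determined its complexity for two players. They express the trembles as linear constraints on the sequence form, invert the resulting perturbation matrices, and dualize to obtain a linear complementarity problem (LCP). They then verify the conditions of Koller, Megiddo, and von Stengel (1996) under which Lemke's algorithm solves it. Finally, they show that a basis found at one tiny perturbation remains feasible for all smaller ones.

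Later work offers alternatives to parts of this route. For zero-sum games, Farina, Gatti, and Sandholm (2018) use parametric linear programs, and Ganzfried (2026) uses a primal–dual system to compute the stronger extensive-form proper equilibrium. For general-sum games with a fixed perturbation, Lemke's algorithm can be replaced by the optimization gates for piecewise-linear circuits of Filos-Ratsikas et al. (2024). Adler and Verma (2013) reduce Lemke-verified LCPs to bimatrix games, which still requires the LCP and its analysis.

We show that, for two-player game trees with perfect recall and rational data, a suitable bimatrix game can be written down directly. Each player picks one of a few vectors whose convex hull contains all of her realization plans. She also picks one constraint of the opponent to audit, and pays the opponent its slack. A violated constraint has negative slack and so earns money for the auditor. The audit payments cancel, so zero-sum games remain zero-sum. The table compares the two proofs.

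| Step | Farina and Gatti (2017) | This paper |
|---|---|---|
| Perturbed game | LCP, by matrix inversion and duality | Bimatrix game, by one formula |
| General-sum case | Termination analysis of Lemke's algorithm | Any NE of that game |
| Zero-sum case | LCP rewritten as a linear program | Any NE of that game |
| Vanishing trembles | Stable basis | Stable basis |

Our contribution is this bimatrix game and its analysis (Lemma 2). The other ideas are borrowed. The linear form of the trembles is due to Farina and Gatti. The audit is a Lagrangian penalty whose size is controlled by a strictly feasible point, a classical device (Zangwill 1967). Multipliers chosen by an adversary were used in zero-sum extensive-form games by Davis, Waugh, and Bowling (2019) and Zhang et al. (2023). Stable bases go back to Jeroslow (1973), and were applied to refinements by Miltersen and Sørensen (2010) and in the works on EFPE and properness above. Like Ganzfried (2026), we form behavioral ratios before taking limits. Every lemma we need is proved below, from standard facts about bimatrix games and linear programming.

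## Preliminaries

Throughout, $\Gamma$ is a finite two-player extensive-form game with perfect recall, possibly with chance moves. It is given by its tree, with rational utilities and chance probabilities written in binary. The opponent of player $i$ is $-i$. We write $A_i$ for the actions of player $i$ and $\rho(h)$ for the actions at information set $h$. Different information sets have disjoint actions. A behavioral profile $\pi$ assigns a probability distribution on $\rho(h)$ to every $h$.

**Definition 1.** A *perturbation* $l$ assigns a number $l(a)>0$ to each action, with $\sum_{a\in\rho(h)}l(a)<1$ for all $h$. In the *perturbed game* $(\Gamma,l)$, only strategies with $\pi(a)\ge l(a)$ for all $a$ are allowed.

**Definition 2.** An allowed profile is an *agent-form equilibrium* of $(\Gamma,l)$ if no player gains by an allowed change at a single information set.

**Definition 3.** A behavioral profile is an *EFPE* of $\Gamma$ if it is the limit of agent-form equilibria of games $(\Gamma,l)$, along some sequence of perturbations $l\to0$.

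We next recall the sequence form (von Stengel 1996). By perfect recall, all nodes of an information set $h$ of player $i$ are preceded by the same actions of that player. Let $p(h)$ be the last of these actions, or $\varnothing$ if there is none, and put $p(a)=p(h)$ for $a\in\rho(h)$. Then $Q_i=A_i\cup\{\varnothing\}$ is a tree with root $\varnothing$ and parent map $p$.

The *realization plan* of a behavioral strategy of player $i$ is the vector $r\in[0,1]^{Q_i}$ defined by $r(\varnothing)=1$ and $r(a)=\pi(a)\,r(p(a))$. It satisfies

$$r(\varnothing)=1,\qquad \sum_{a\in\rho(h)}r(a)=r(p(h))\quad\text{for every information set $h$ of player $i$}. \tag{1}$$

For a leaf $t$, let $u_i(t)$ be the utility of player $i$, let $q_i(t)\in Q_i$ be her last action on the path to $t$ (or $\varnothing$), and let $\kappa(t)$ be the product of the chance probabilities on that path. Her expected utility is

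$$U_i(r_i,r_{-i})=\sum_t \kappa(t)\,u_i(t)\,r_1(q_1(t))\,r_2(q_2(t)).$$

This formula defines a bilinear function of arbitrary real vectors. If $\Gamma$ is zero-sum, the two functions sum to zero identically.

A *reduction* between search problems is a pair of polynomial-time maps, one sending instances forward and one sending solutions back. As usual, membership in PPAD means reducibility to a PPAD-complete problem. We use two standard results.

**Fact 1** (Papadimitriou 1994; Chen, Deng, and Teng 2009). *Finding an exact NE of a bimatrix game with rational payoffs is PPAD-complete.*

**Fact 2** (see Schrijver 1986). *For rational data, one can in polynomial time find an NE of a zero-sum bimatrix game, find a vertex of a nonempty polytope given by inequalities, and carry out Gaussian elimination.*

## Extensive-Form Perfect Equilibria and Bimatrix Games

We first translate the trembles into linear constraints. Define the *slack* of an action $a\in A_i$ at $r\in\mathbb R^{Q_i}$ by

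$$s_a(r)=r(a)-l(a)\,r(p(a)),$$

and set $s_\varnothing(r)=0$. Let $X_i(l)$ be the set of solutions of (1) whose slacks are all nonnegative. A pair $(r_1,r_2)$ is a *sequence-form equilibrium* of $(\Gamma,l)$ if each $r_i$ belongs to $X_i(l)$ and maximizes $U_i(\cdot,r_{-i})$ over that set.

**Lemma 1.** *Let $l$ be a perturbation. Then $X_i(l)$ is the set of realization plans of the allowed strategies of player $i$, and its elements are strictly positive. If $(r_1,r_2)$ is a sequence-form equilibrium of $(\Gamma,l)$, then the ratios $\pi(a)=r_i(a)/r_i(p(a))$, for $a\in A_i$, form an agent-form equilibrium.*

*Proof.* The plan of an allowed strategy has slacks $(\pi(a)-l(a))\,r(p(a))\ge0$. Conversely, let $r\in X_i(l)$. Induction from the root shows that $r>0$. The ratios $r(a)/r(p(a))$ are at least $l(a)$, and by (1) they sum to one at each information set. They therefore form an allowed strategy with plan $r$.

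For the last claim, an allowed change at one information set replaces $r_i$ by another element of $X_i(l)$, so it cannot be profitable. ∎

The set $X_i(l)$ can have exponentially many vertices, so we enclose it in a simplex. Let $n=\max\{|Q_1|,|Q_2|\}$. Choose one *default* action at each information set, and call the other actions *free*. Any real values on the free actions extend uniquely to a solution of (1), because the equations determine the default values from the root down. Define the following solutions:

- $v^0$ has all free values equal to $0$;
- for each free action $a$, the solution $v^a$ has value $n$ at $a$ and value $0$ at the other free actions.

Let $V_i$ be the set of these at most $n$ integer vectors. It is computable in polynomial time. Every realization plan $r$ satisfies

$$r=\sum_{a\text{ free}}\frac{r(a)}{n}\,v^a+\Big(1-\sum_{a\text{ free}}\frac{r(a)}{n}\Big)v^0,$$

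since both sides solve (1) and have the same free values. The weights are nonnegative, so **the convex hull $\operatorname{conv}V_i$ contains every realization plan**.

**Example 1.** Consider the following game of Kohlberg and Mertens (1986), also discussed by Ganzfried (2026). Player 1 chooses *out*, with utility 1, or *in*. After *in* she chooses *good*, with utility 1, or *bad*, with utility 0. Player 2 never moves. Take *out* and *good* as defaults. In the coordinates $(\varnothing,\textit{out},\textit{in},\textit{good},\textit{bad})$,

$$V_1=\{(1,1,0,0,0),\ (1,-4,5,5,0),\ (1,1,0,-5,5)\}.$$

A point of $\operatorname{conv}V_i$ satisfies (1), but it may have negative slacks and even negative entries. We leave it to the opponent to rule these out.

**Definition 4 (Audit game).** For real numbers $l(a)$ and $\eta$, the bimatrix game $G(l,\eta)$ is defined as follows. A pure strategy of player $i$ is a pair $(v_i,\alpha_i)\in V_i\times Q_{-i}$, and her payoff is

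$$\eta\,U_i(v_i,v_{-i})\;+\;s_{\alpha_{-i}}(v_i)\;-\;s_{\alpha_i}(v_{-i}). \tag{2}$$

We say that player $i$ *audits* $\alpha_i$. Auditing $\varnothing$ amounts to abstaining.

Each player has at most $n^2$ pure strategies. The slack terms cancel when the two payoffs are added, so $G(l,\eta)$ is zero-sum if $\Gamma$ is. Let $K\ge1$ bound $|U_i|$ on $V_i\times V_{-i}$ for both players. By bilinearity, the bound also holds on the convex hulls.

**Lemma 2.** *Let $l$ be a perturbation and let $\eta>0$. Suppose that each player $i$ has a realization plan $\bar r_i$ with $s_a(\bar r_i)\ge2\eta K$ for all $a\in A_i$. Given any NE of $G(l,\eta)$, let $r_i$ be the expected value of $v_i$. Then $(r_1,r_2)$ is a sequence-form equilibrium of $(\Gamma,l)$.*

*Proof.* Fix $i$. For $r\in\mathbb R^{Q_i}$, let $\sigma(r)$ be the expectation of $s_{\alpha_{-i}}(r)$ over the opponent's equilibrium audit. The players randomize independently, and no term of (2) involves both components of one player's strategy. Each component is therefore a best response on its own. This gives two properties:

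- **(a)** $r_i$ maximizes $\varphi(r)=\eta\,U_i(r,r_{-i})+\sigma(r)$ over $\operatorname{conv}V_i$.
- **(b)** The opponent uses only audits $\alpha\in Q_i$ that minimize $s_\alpha(r_i)$.

Suppose that some slack of $r_i$ is negative. By (b), the opponent audits only actions with negative slack, and never abstains. Hence $\sigma(r_i)<0$ and $\sigma(\bar r_i)\ge2\eta K$. It follows that

$$\varphi(r_i)<\eta K\le\varphi(\bar r_i),$$

which contradicts (a).

So all slacks of $r_i$ are nonnegative, and $r_i\in X_i(l)$. Since abstaining is possible, (b) gives $\sigma(r_i)=0$. Every $r\in X_i(l)$ lies in $\operatorname{conv}V_i$ and has $\sigma(r)\ge0$. By (a),

$$\eta\,U_i(r_i,r_{-i})=\varphi(r_i)\ge\varphi(r)\ge\eta\,U_i(r,r_{-i}).\qquad ∎$$

**Example 2.** In Example 1, let $\eta=\epsilon<1/2$ and let $l(a)=\epsilon$ for all $a$. Suppose that player 2 audits *bad* with probability $\epsilon$, audits *in* with probability $\epsilon^2$, and otherwise abstains. Then $\varphi$ is constant on $\operatorname{conv}V_1$. These audits form an NE together with a mixture whose mean is

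$$r_1=(1,\ 1-\epsilon,\ \epsilon,\ \epsilon-\epsilon^2,\ \epsilon^2).$$

The limit of $r_1$ does not say what to do after *in*. The ratio $r_1(\textit{good})/r_1(\textit{in})=1-\epsilon$ does.

## Perturbed Bimatrix Games

We now show that solving a bimatrix game at one small value of a parameter solves it at all smaller positive values. This is the stable-basis argument credited in the introduction. Polynomials are represented by their full lists of coefficients. We write $\|f\|$ for the sum of the absolute values of the coefficients of $f$, and note that $\|fg\|\le\|f\|\,\|g\|$.

**Lemma 3.** *Let $G(\epsilon)$ be a bimatrix game with $m$ pure strategies in total, whose payoffs are integer polynomials in $\epsilon$. Let $C$ be the least positive integer with $\|f\|\le C$ for every payoff $f$, and put*

$$N=(m+1)!\,(2C)^{m+1},\qquad \epsilon^*=\frac1{2N}.$$

*From any rational NE of $G(\epsilon^*)$, one can compute in polynomial time integer polynomials $y_1,\dots,y_m,\delta$ such that $z(\epsilon)=y(\epsilon)/\delta(\epsilon)$ is an NE of $G(\epsilon)$ for all $0<\epsilon\le\epsilon^*$.*

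*Proof.* **Signs.** A nonzero integer polynomial $f$ with $\|f\|\le N$ has constant nonzero sign on $(0,\epsilon^*]$. Indeed, write $f=\epsilon^k(f_k+f_{k+1}\epsilon+\cdots)$ with $|f_k|\ge1$. The terms after $f_k$ have total absolute value at most $N\epsilon\le1/2$.

**A vertex.** Let $S$ be the set of pure strategies used in the given NE. Let $P(\epsilon)\subseteq\mathbb R^m$ be the set of mixed profiles that vanish outside $S$ and against which every strategy in $S$ is a best response in $G(\epsilon)$. Every point of $P(\epsilon)$ is an NE of $G(\epsilon)$.

The set $P(\epsilon)$ is described by $O(m^2)$ inequalities $c(\epsilon)^\top z\ge d$. Here $d\in\{0,\pm1\}$, and each entry of $c(\epsilon)$ is $0$, $\pm1$, or a difference of two payoffs. The polytope $P(\epsilon^*)$ contains the given NE. By Fact 2, we can find one of its vertices and $m$ linearly independent inequalities that are tight there. Write these as equations $B(\epsilon)z=b$, and let $z(\epsilon)=B(\epsilon)^{-1}b$. Thus $z(\epsilon^*)$ is the chosen vertex.

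**Feasibility.** For each inequality of $P(\epsilon)$, the Schur complement formula gives

$$c(\epsilon)^\top z(\epsilon)-d\;=\;-\,\frac{\det\begin{pmatrix}B(\epsilon)&b\\ c(\epsilon)^\top&d\end{pmatrix}}{\det B(\epsilon)}. \tag{3}$$

All matrix entries have norm at most $2C$. By the Leibniz formula, both determinants are integer polynomials of norm at most $N$. The denominator is nonzero at $\epsilon^*$, so it has constant nonzero sign on $(0,\epsilon^*]$. The numerator is identically zero or also has constant sign there. Since (3) is nonnegative at $\epsilon^*$, it is nonnegative on the whole interval. Hence $z(\epsilon)\in P(\epsilon)$.

**Running time.** The number $\epsilon^*$ has $O(m\log(2mC))$ bits. By Cramer's rule, $\delta=\det B$ and the numerators $y_j$ are determinants of order $m$. If the payoffs have degree at most $D$, these determinants have degree at most $mD$. We evaluate them at $0,1,\dots,mD$ and interpolate. ∎

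## Computation of Extensive-Form Perfect Equilibria

We combine the three lemmas by using the same parameter for the size of the trembles and for the weight $\eta$.

**Theorem 1.** *Let $\Gamma$ be a two-player game tree with perfect recall and rational data. One can construct in polynomial time a bimatrix game, zero-sum if $\Gamma$ is, such that any rational NE of it can be converted in polynomial time into an exact EFPE of $\Gamma$ in behavioral strategies.*

*Proof.* Let $l_\epsilon(a)=\epsilon$ for every action $a$. The payoffs of $G(l_\epsilon,\epsilon)$ are polynomials of degree at most one with rational coefficients. Multiply them all by a common denominator, which does not change the equilibria, and call the result $G(\epsilon)$. The required game is $G(\epsilon^*)$, with $\epsilon^*$ as in Lemma 3.

Given an NE of this game, Lemma 3 yields an NE $y(\epsilon)/\delta(\epsilon)$ of $G(\epsilon)$ for all $0<\epsilon\le\epsilon^*$. The expected value of $v_i$ under it is $R_i(\epsilon)/\delta(\epsilon)$, where

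$$R_i(\epsilon)=\sum_{(v,\alpha)\in V_i\times Q_{-i}}y_{(v,\alpha)}(\epsilon)\,v .$$

This is a vector of integer polynomials $R_{i,q}(\epsilon)$, indexed by $q\in Q_i$.

Let $\bar r_i$ be the realization plan of uniform play. As $\epsilon\to0$, each slack $s_a(\bar r_i)$ tends to $\bar r_i(a)>0$, while $2\epsilon K$ tends to $0$. So for all sufficiently small $\epsilon>0$, $l_\epsilon$ is a perturbation and the hypothesis of Lemma 2 holds with $\eta=\epsilon$. For these $\epsilon$, Lemmas 2 and 1 show that

$$\pi^\epsilon(a)=\frac{R_{i,a}(\epsilon)}{R_{i,p(a)}(\epsilon)}\qquad(a\in A_i) \tag{4}$$

is well defined and is an agent-form equilibrium of $(\Gamma,l_\epsilon)$.

Let $\epsilon^k$ be the lowest power that occurs in the denominator of (4). The ratio stays in $[0,1]$ as $\epsilon\downarrow0$, so no lower power occurs in the numerator. Therefore $\pi^\epsilon(a)$ converges to the quotient of the two coefficients of $\epsilon^k$. These limits can be read off in polynomial time, and by Definition 3 they form an EFPE. ∎

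Algorithm 1 summarizes the procedure.

> **Algorithm 1**
> 1. Build the audit game $G(\epsilon)$ and compute $\epsilon^*$.
> 2. Find any NE of the bimatrix game $G(\epsilon^*)$.
> 3. Extend it to $y(\epsilon)/\delta(\epsilon)$ as in Lemma 3.
> 4. Return the limits of the ratios (4).

**Theorem 2** (Farina and Gatti 2017). *Finding an EFPE of a two-player game tree with perfect recall and rational data is PPAD-complete.*

*Proof.* Membership follows from Theorem 1 and Fact 1.

For hardness, view a bimatrix game as a game tree with one information set per player. Let $\pi$ be an EFPE, obtained as the limit of agent-form equilibria $\pi^l$. Let $x$ be any mixed strategy of player $i$. The strategy

$$a\mapsto l(a)+\Big(1-\sum_{a'\in A_i}l(a')\Big)x(a)$$

is allowed in the perturbed game, so it is not a profitable deviation from $\pi^l$. It tends to $x$ as $l\to0$. By continuity, $x$ is not a profitable deviation from $\pi$. Thus every EFPE is an NE of the bimatrix game, and Fact 1 applies. ∎

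If one requires solutions to be checkable in polynomial time, the NE found in Step 2 can be attached to the output as a certificate.

**Theorem 3** (Farina and Gatti 2017). *An EFPE of a zero-sum two-player game tree with perfect recall and rational data can be found in polynomial time.*

*Proof.* The bimatrix game of Theorem 1 is zero-sum, so Fact 2 solves it in polynomial time. ∎

The two variants considered by Farina and Gatti need no new argument.

**Remark 1 (Non-uniform trembles).** Suppose that each $l_\epsilon(a)$ is a given polynomial with rational coefficients that vanishes at $0$ and is positive for small $\epsilon>0$. The proof of Theorem 1 applies unchanged, except that the payoffs of $G(\epsilon)$ may have higher degree. It returns a limit of equilibria of the games $(\Gamma,l_\epsilon)$.

**Remark 2 (Execution uncertainty).** Suppose that a fixed rational perturbation $l$ is part of the input. Let $\bar r_i$ be the plan that gives each action its minimum $l(a)$ and splits the remaining probability equally at every information set. The slacks of all actions at this plan are positive and have polynomial length, so we can compute an $\eta>0$ that satisfies the hypothesis of Lemma 2. By Lemmas 1 and 2, finding an agent-form equilibrium of $(\Gamma,l)$ is in PPAD, and takes polynomial time if $\Gamma$ is zero-sum.

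## Conclusion and Future Work

For two-player game trees with perfect recall and rational data, one NE of one polynomial-size bimatrix game determines an exact EFPE. The general-sum and zero-sum results of Farina and Gatti both follow from this reduction. The construction relies on two properties of the trembling constraints: they are linear, and uniform play satisfies them strictly when the trembles are small.

We have aimed at a simple proof and make no claim of practical efficiency, since the audit game can have $n^2$ strategies per player and $\epsilon^*$ is exponentially small. It would be interesting to know whether audits give equally short proofs for the proper and quasi-proper refinements.
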